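# WHAT LOSS VALUES ARE WORTH: NEAR-MINIMAX SAMPLE REWEIGHTING FOR SMOOTH CONVEX PROBLEMS WITH BOUNDED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sample reweighting uses per-example losses to improve on the uniform minibatch gradient. We determine how large the improvement can be. Consider $T$ rounds and $N$ samples in total, with convex losses, an $L$-smooth mean, and a minimizer within distance $R$. Suppose the gradient noise is bounded by $K$, and its covariance is dominated by a matrix with eigenvalues $\lambda_k$, where $\sum_k\lambda_k\le K^2$. Let $\nu^2$ bound the variance of the loss at the minimizer. We prove that the minimax error, in unrestricted dimension, is

$$\frac{LR^2}{T^2}+\sqrt{\frac1N\sum_k\min\Big\{R^2\lambda_k,\ \nu^2+\frac{K^2R^2}{N}\Big\}},$$

up to a factor $O(\sqrt{\log N})$ and the trivial cap $LR^2$. Methods that ignore loss values must pay every $R^2\lambda_k$ in full. The upper bound is attained by **Posterior Reweighting**, a momentum method that runs on raw losses and needs neither interpolation nor the optimal per-example losses. It does store all gradients, and it is tuned to the parameters above. With exact loss gaps and $\lambda_k\asymp k^{-\alpha}$, $\alpha>1$, the statistical term improves from $N^{-1/2}$ to $N^{-1+1/(2\alpha)}$. Finally, in dimension at least $24(T^4+T^2\log N)$, no method that sees only the losses and one weighted gradient per round improves on the worst-case noise term $KR/\sqrt N$.

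## 1 INTRODUCTION

Many training methods weight examples by their current loss (Li et al., 2023; Sow et al., 2025) or by its excess over a reference model's loss (Mindermann et al., 2022). Anonymous (2026) shows that loss-based weights can slow or destabilize gradient descent. That paper proposes Geometry-Aware Reweighting (GAR), which also consults the inner products of the per-example gradients. Its convergence bound is the bound of uniform SGD less a nonnegative margin.

This leaves the benefit of reweighting undetermined. The margin is not bounded away from zero, so no faster rate follows. The analysis uses the gaps $f_i(x)-f_i(x^\star)$, which are unknown during training, and it does not cover momentum. We therefore ask: *how much can loss values improve the rate of stochastic optimization, and what else must a method know to obtain the improvement?*

We answer this for smooth convex problems with bounded gradient noise. Loss values put a ceiling on the cost of each eigendirection of the noise, and the ceiling is set by the variance of the loss at the optimum.

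- We introduce Posterior Reweighting, which accumulates log-sum-exp models like those of GAR and moves to the mean of the resulting Gibbs density. In its accelerated bound, a log-determinant replaces the trace of the noise covariance (Theorem 1).
- We prove a lower bound for all methods that matches within $O(\sqrt{\log N})$, and within constants for power-law spectra (Theorem 2 and Corollary 1). In dimension $d$, the statistical term is $\min\{KR/\sqrt N,\ \nu\sqrt{d/N}+KR\sqrt d/N\}$ up to the same logarithmic factor (Corollary 2).
- We show that both kinds of information matter. Without losses, the uniform-weight rate is optimal (Proposition 2). With exact loss gaps but one weighted gradient per round, the noise term $KR/\sqrt N$ remains unavoidable for every optimizer once $d\ge24(T^4+T^2\log N)$ (Theorem 3).

### 1.1 Related Work

With gradient variance $\sigma^2$, accelerated uniform-weight SGD has error $O(LR^2/T^2+\sigma R/\sqrt N)$ (Lan, 2012). Faster rates are known near interpolation (Woodworth & Srebro, 2021). Away from interpolation, the idealized stochastic Polyak method is given every $f_i(x^\star)$, yet its convex guarantee is still of order $N^{-1/2}$ (Gower et al., 2025).

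The closest results concern variance penalization (Maurer & Pontil, 2009). For Lipschitz losses of range $M$ on $\mathbb R^d$, Duchi & Namkoong (2019) show that minimizing an adversarially reweighted empirical risk has error $\widetilde O(\nu\sqrt{d/N}+Md/N)$. They also treat kernel classes, and Wei et al. (2025) apply their approach to reference losses. The idea that reweighting brings in the loss variance at the optimum comes from this line of work. Those bounds hold with high probability and need no smoothness. However, they solve a full empirical problem and rely on uniform convergence, which can fail for convex losses in high dimension (Shalev-Shwartz et al., 2009). Our bound is dimension-free and uses one gradient per sample. In dimension $d$, it replaces $Md/N$, where $M$ can be of order $KR$, by the near-optimal $KR\sqrt d/N$.

Our proofs use several known ideas:

- Gaussian exponential weights as an optimizer (van der Hoeven et al., 2018), with log-determinant regret (Kakade et al., 2005).
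- Leave-one-out stability (Bousquet & Elisseeff, 2002).
- Acceleration through online learning (Cutkosky, 2019).
- Assouad's method (Yu, 1997).
- The reduction of adaptive matrix–vector algorithms to Krylov methods (Chewi et al., 2023; see also Dereziński et al., 2026).

The main new step is Lemma 2, which shows that the log-sum-exp of two samples pays for its own overfitting.

## 2 PROBLEM SETUP

We minimize $f(x)=\mathbb E_\xi f_\xi(x)$ over $\mathbb R^d$, starting from the origin. Finite sums sampled with replacement are a special case.

In round $t=1,\dots,T$, a method chooses $y_t$ and draws $b$ fresh examples $\xi_{t,j}$. It observes their losses $f_{\xi_{t,j}}(y_t)$ and gradients $g_{t,j}=\nabla f_{\xi_{t,j}}(y_t)$, and we write $G_t=[g_{t,1},\dots,g_{t,b}]$. After $N=bT$ examples it returns $\widehat x$. Its *error* is $\mathbb E f(\widehat x)-f(x^\star)$. Methods may be randomized and may perform arbitrary computations. We take $b$ even, and $c,C$ denote positive absolute constants.

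**Assumption 1** (Convexity and smoothness). *Every $f_\xi$ is convex and differentiable. The mean $f$ is $L$-smooth and has a minimizer with $\|x^\star\|\le R$.*

**Assumption 2** (Bounded noise). *For all $x$ and $\xi$, $\|\nabla f_\xi(x)-\nabla f(x)\|\le K$.*

**Assumption 3** (Loss variance at the optimum). *$\operatorname{Var}f_\xi(x^\star)\le\nu^2$.*

**Assumption 4** (Noise spectrum). *There is a matrix $\Sigma$ with $\operatorname{Cov}(\nabla f_\xi(x))\preceq\Sigma$ for all $x$. Its $k$th largest eigenvalue is at most $\lambda_k$, where $\lambda_1\ge\lambda_2\ge\cdots\ge0$.*

Assumption 3 covers raw losses, reference losses and oracle gaps together. Subtracting a reference $r_\xi$ from $f_\xi$ changes neither the gradients nor the error, and turns the variance into $\operatorname{Var}(f_\xi(x^\star)-r_\xi)$. The gaps used to analyze GAR give $\nu=0$.

Raw losses can also have small $\nu$. In well-specified binary logistic regression, the inequality $p\log^2p\le4/e^2$ gives $\nu^2\le8/e^2$, however large $R$ is.

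## 3 POSTERIOR REWEIGHTING

### 3.1 The weight-selection rule

Write the linearized losses as
$$\ell_{t,j}(z)=f_{\xi_{t,j}}(y_t)+\langle g_{t,j},z-y_t\rangle .$$
GAR is a proximal step on the log-sum-exp of the linearized gaps in the current minibatch (Anonymous, 2026, Proposition 4). We form the same model from raw losses, on disjoint pairs of examples:

$$\mathcal M_{t,p}(z)=\tau\log\frac{e^{\ell_{t,2p-1}(z)/\tau}+e^{\ell_{t,2p}(z)/\tau}}2,\qquad \mathcal M_t=\frac2b\sum_{p=1}^{b/2}\mathcal M_{t,p}.\tag{1}$$

We then keep all past models and replace the proximal minimizer by a mean. Let $\gamma\in(0,1]$ be the absolute constant of Lemma 2.

**Algorithm 1** Posterior Reweighting

**Require:** step size $\eta>0$, temperature $\tau>0$. Set $x_0=z_0=0$ and $\beta=\gamma b/(2\tau T)$.

For $t=1,\dots,T$, with $\theta_t=2/(t+1)$:

1. Query a minibatch at $y_t=(1-\theta_t)x_{t-1}+\theta_tz_{t-1}$.
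2. Let $z_t$ be the mean of the density
$$\pi_t(z)\propto\exp\Big(-\beta\Big[\frac{\|z\|^2}{2\eta}+\sum_{r\le t}r\,\mathcal M_r(z)\Big]\Big).\tag{2}$$
3. Set $x_t=(1-\theta_t)x_{t-1}+\theta_tz_t$.

Return $x_T$.

**Proposition 1** (The iterates are reweighted gradient sums). *Let $j'$ be the partner of $j$ in its pair. Then*

$$z_t=-\eta\sum_{r\le t}r\,G_rw_r^{(t)},\qquad w^{(t)}_{r,j}=\frac2b\,\mathbb E_{z\sim\pi_t}\frac{1}{1+e^{(\ell_{r,j'}(z)-\ell_{r,j}(z))/\tau}}.$$

*Each $w_r^{(t)}$ is a probability vector with entries at most $2/b$. It depends on the data only through the observed losses and the Gram matrix of the observed gradients.*

We count samples and rounds, and treat the mean in (2) as exact. Computing it requires integrating a strongly log-concave density over the span of the stored gradients.

### 3.2 Global guarantee: a log-determinant in place of the trace

Let $A_t=t(t+1)/2$. Define the average noise covariance along the run,
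$$\bar\Sigma=\frac1{A_T}\sum_{t=1}^Tt\,\mathbb E\big[\operatorname{Cov}_\xi(\nabla f_\xi(y_t))\big].$$

**Theorem 1** (Convergence with raw losses). *Suppose Assumptions 1 and 2 hold and*
$$\eta\le\min\Big\{\frac1{2L},\ \frac{\gamma b\tau}{2TK^2}\Big\}.$$
*Then, for every $u\in\mathbb R^d$,*

$$\mathbb Ef(x_T)-f(u)\le\frac{\|u\|^2}{\eta T^2}+\frac{\operatorname{Var}f_\xi(u)}{4\tau}+\frac{2\tau}{\gamma N}\log\det\Big(I+\frac{\eta T^2}{\tau}\bar\Sigma\Big).\tag{3}$$

The last term never exceeds $2\eta T\operatorname{tr}(\bar\Sigma)/(\gamma b)$, which is the usual noise term of accelerated SGD up to a constant. Lowering the temperature reduces the cost of each large eigenvalue from linear to logarithmic. The price is the middle term, which involves the loss variance at the comparator alone. If the losses are measured relative to a teacher $u$, this price is zero.

The difficulty in the proof is that $z_t$ is fitted to the minibatch on which it is evaluated. Under $\pi_t$, however, the two losses in a pair fluctuate against each other, which raises their log-sum-exp above their average. In expectation this increase covers the optimism caused by fitting. Appendix A gives the argument.

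## 4 THE MINIMAX RATE

### 4.1 Matching upper and lower bounds

Let $\mathcal E^\star$ be the smallest worst-case error of any method over all instances, in all dimensions, that satisfy Assumptions 1–4. The method may know $L,R,K,\nu$ and $(\lambda_k)$. Define

$$\sigma^2=\sum_k\lambda_k,\qquad V=\nu^2+\frac{K^2R^2}N,\qquad \Psi=\sqrt{\frac1N\sum_k\min\{R^2\lambda_k,V\}}.$$

**Theorem 2** (Minimax error with loss values). *If $0<\sigma^2\le K^2$, then*

$$c\min\Big\{LR^2,\ \frac{LR^2}{T^2}+\Psi\Big\}\ \le\ \mathcal E^\star\ \le\ C\min\Big\{LR^2,\ \frac{LR^2}{T^2}+\Psi\sqrt{\log\Big(e+\frac{R^2\lambda_1}V\Big)}\Big\}.\tag{4}$$

*Algorithm 1 attains the second entry of the upper bound, and returning the origin attains the first. The lower bound $c\min\{LR^2,\Psi\}$ holds on finite sums of $L$-smooth quadratics, even if each sampled function is revealed entirely.*

Since $R^2\lambda_1/V\le N$, the two sides differ by $O(\sqrt{\log N})$ at most. Appendix B proves the theorem and the corollaries below.

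Theorem 2 also explains why the margin of GAR cannot give a better worst-case noise term under a variance bound alone. If $K^2\ge N\lambda_1$, then $\Psi=\sigma R/\sqrt N$ even with exact gaps. Rare examples that are never sampled then account for the error.

### 4.2 Consequences

**Corollary 1** (Power-law noise). *In Theorem 2, let $\lambda_k\asymp K^2k^{-\alpha}$ with $\alpha>1$, and let $\nu\le KR$. Up to factors depending only on $\alpha$ and the constants in $\asymp$,*

$$\mathcal E^\star\asymp\min\Big\{LR^2,\ \frac{LR^2}{T^2}+\frac{\nu^{1-1/\alpha}(KR)^{1/\alpha}}{\sqrt N}+\frac{KR}{N^{1-1/(2\alpha)}}\Big\}.$$

For fixed $\nu>0$ and large $N$, the dependence on $R$ thus falls from $R$ to $R^{1/\alpha}$. References with $\nu\le KR/\sqrt N$ are as good as an exact oracle, and they change the exponent of $N$.

**Corollary 2** (Dimension $d$). *Consider instances on $\mathbb R^d$ under Assumptions 1–3 only, and let*
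$$\Psi_d=\min\Big\{\frac{KR}{\sqrt N},\ \nu\sqrt{\frac dN}+\frac{KR\sqrt d}N\Big\}.$$
*Suitably tuned, Algorithm 1 has error at most $C\big(LR^2/T^2+\Psi_d\sqrt{\log(e+N/d)}\big)$. Every method has worst-case error at least $c\min\{LR^2,\Psi_d\}$.*

**Corollary 3** (Strong convexity with exact gaps). *Suppose Assumptions 1–4 hold with $\nu=0$, $f$ is $\mu$-strongly convex, and $T\ge\sqrt{8L/\mu}$. Run Algorithm 1, suitably tuned, $m$ times with $N$ samples per run, centering each run at the previous output. The final error is at most*

$$2^{-m}\big(f(0)-f(x^\star)\big)+\frac{CK^2}{\mu N^2}\sum_k\log\Big(1+\frac{N\lambda_k}{K^2}\Big).$$

## 5 WHY BOTH LOSSES AND GEOMETRY ARE NEEDED

We now remove each of the two inputs in Proposition 1. A *gradient-only* method sees all per-example gradients but no loss values.

**Proposition 2** (Gradients alone). *If $0<\sigma^2\le K^2$, every gradient-only method has error at least $c\min\{LR^2,\sigma R/\sqrt N\}$ on some instance satisfying Assumptions 1–4 with $\nu=0$.*

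A *loss-only* method sees the $b$ losses at $y_t$, chooses any $w_t\in\mathbb R^b$, and then sees the single vector $G_tw_t$. This models one forward pass and one weighted backward pass. The weights may be signed and may depend on the whole history. Queries and outputs are unrestricted, so momentum and arbitrary adaptive preconditioners are allowed.

**Theorem 3** (Losses alone). *Let $d\ge24(T^4+T^2\log N)$. For every loss-only method there is an instance on $\mathbb R^d$, satisfying Assumptions 1 and 2 with $f_\xi(x^\star)=0$ for all $\xi$, on which its error is at least*
$$c\min\{LR^2,\ KR/\sqrt N\}.$$

On the same instances, the statistical term of Algorithm 1 is $\widetilde O(KR\sqrt d/N)$. With $d$ at the threshold and $T$ fixed, this decays as $1/b$ up to logarithms, against $1/\sqrt b$ for every loss-only method. Some restriction on $T$ is natural, because a method that processes one example per round sees every gradient. Appendix C proves the theorem.

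## 6 CONCLUSION

For smooth convex problems with bounded noise, loss values cap the cost of each noise direction at $\nu^2+K^2R^2/N$. Reweighting from raw losses and gradient inner products attains this cap up to a logarithm, and no method can do better by more than a constant.

The factor $\sqrt{\log N}$ remains open for general spectra. Our guarantees are in expectation and require tuning. Algorithm 1 stores all gradients and integrates a density, so we do not propose it as a practical optimizer. Theorem 3 uses a continuous sampling distribution, and we do not know whether its dimension threshold is sharp.

## REFERENCES

Anonymous. Loss alone is not enough: Stability and geometry in dynamic sample reweighting. Under review at ICLR 2027, 2026.

C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 1974.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

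H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 1976.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

J. Duchi and H. Namkoong. Variance-based regularization with convex objectives. *JMLR*, 2019.

R. M. Gower, G. Garrigos, N. Loizou, D. Oikonomou, K. Mishchenko, and F. Schaipp. Analysis of an idealized stochastic Polyak method and its application to black-box model distillation. arXiv:2504.01898, 2025.

S. Kakade, M. Seeger, and D. Foster. Worst-case bounds for Gaussian process models. *NeurIPS*, 2005.

G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 2012.

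T. Li, A. Beirami, M. Sanjabi, and V. Smith. On tilted losses in machine learning: Theory and applications. *JMLR*, 2023.

A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

S. Mindermann et al. Prioritized training on points that are learnable, worth learning, and not yet learnt. *ICML*, 2022.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.

D. Sow, H. Woisetschläger, S. Bulusu, S. Wang, H.-A. Jacobsen, and Y. Liang. Dynamic loss-based sample reweighting for improved large language model pretraining. *ICLR*, 2025.

D. van der Hoeven, T. van Erven, and W. Kotłowski. The many faces of exponential weights in online learning. *COLT*, 2018.

X. Wei et al. Model steering: Learning with a reference model improves generalization bounds and scaling laws. *ICML*, 2025.

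B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

B. Woodworth and N. Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. *NeurIPS*, 2021.

B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*. Springer, 1997.

## A PROOFS FOR POSTERIOR REWEIGHTING

We use three standard facts.

- **(F1)** If $X$ is a centered affine function of a log-concave random vector, then $\|X\|_p\le C_0p\|X\|_2$ for all $p\ge2$, with $C_0$ absolute (Borell, 1974).
- **(F2)** A density proportional to $\exp(-\|z\|^2/(2s^2)-\phi(z))$, with $\phi$ convex, has covariance at most $s^2I$ (Brascamp & Lieb, 1976).
- **(F3)** The Gibbs variational inequality: $\mathbb E_Q\phi\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\phi$.

**Lemma 1** (Movement of the mean). *If $P$ is as in (F2), then $\|\mathbb E_Qz-\mathbb E_Pz\|^2\le2s^2\,\mathrm{KL}(Q\|P)$.*

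*Proof.* Every linear tilt of $P$ is again as in (F2). Hence $v\mapsto\log\mathbb E_Pe^{\langle v,z-\mathbb E_Pz\rangle}$ has Hessian at most $s^2I$, and so is at most $s^2\|v\|^2/2$. Apply (F3) with $v=(\mathbb E_Qz-\mathbb E_Pz)/s^2$. □

### A.1 A pair pays for its own overfitting

**Lemma 2** (Pair compensation). *There is an absolute constant $\gamma\in(0,1]$ with the following property. Let $\rho$ be a fixed log-concave density. Let $Z_1,Z_2$ be i.i.d. random affine functions with $\mathbb EZ_i(z)=0$ for every $z$, and with $\operatorname{Var}_{z\sim\rho}Z_i(z)\le1$ almost surely. Put*
$$W=\log\frac{e^{Z_1}+e^{Z_2}}2,\qquad \pi\propto\rho\,e^{-\kappa W},\qquad0\le\kappa\le\gamma .$$
*Then $\mathbb E\,[\mathbb E_\pi W]\ge0$.*

*Proof.* Fix $Z_1,Z_2$. Write $v_i^2=\operatorname{Var}_\rho Z_i\le1$ and $\delta^2=\operatorname{Var}_\rho(Z_1-Z_2)\le4$.

*The gain under $\rho$.* We have $W=(Z_1+Z_2)/2+\log\cosh X$, where $X=(Z_1-Z_2)/2$. Draw $z,z'$ independently from $\rho$, and let $Y=(X(z)-X(z'))/2$. Then $Y$ is centered and $\mathbb E_\rho Y^2=\delta^2/8\le1/2$.

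The function $\log\cosh$ is even and convex, and
$$\log\cosh y\ge\tfrac12\log(1+y^2)\ge \frac{y^2}{2(1+y^2)}.$$
Using these properties, then Cauchy–Schwarz, and then (F1) with $p=4$, we get

$$\mathbb E_\rho\log\cosh X\ \ge\ \mathbb E_\rho\log\cosh Y\ \ge\ \frac{(\mathbb E_\rho Y^2)^2}{2(\mathbb E_\rho Y^2+\mathbb E_\rho Y^4)}\ \ge\ c_1\delta^2.\tag{5}$$

Here $c_1>0$ is absolute, and the resulting bound is trivial when $\delta=0$.

*The cost of tilting.* Let $\bar z$ be the mean of $\rho$ and $W_0=W-\mathbb E_\rho W$. Since
$$|W(z)-W(\bar z)|\le\sum_{i=1}^2|Z_i(z)-Z_i(\bar z)|,$$
(F1) gives $\|W_0\|_{L^p(\rho)}\le2C_0p(v_1+v_2)$. For $\kappa\le1/(8eC_0)$, expanding the exponential yields

$$\mathbb E_\rho\big[W_0^2e^{\kappa|W_0|}\big]\le4C_0^2(v_1+v_2)^2\sum_{j\ge0}\frac{(4C_0\kappa)^j(j+2)^{j+2}}{j!}\le C_1(v_1^2+v_2^2),$$

because $(j+2)^j/j!\le e^{j+2}$. Jensen's inequality gives $\mathbb E_\rho e^{-\kappa W_0}\ge1$. Therefore

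$$|\mathbb E_\pi W-\mathbb E_\rho W|=\frac{|\mathbb E_\rho[W_0(e^{-\kappa W_0}-1)]|}{\mathbb E_\rho e^{-\kappa W_0}}\le C_1\kappa(v_1^2+v_2^2).\tag{6}$$

*Averaging over the pair.* Since $\rho$ is fixed, $\mathbb E[\mathbb E_\rho Z_i]=0$. The slopes of $Z_1$ and $Z_2$ are independent and centered, so $\mathbb E\delta^2=\mathbb E(v_1^2+v_2^2)$. Combining (5) and (6),
$$\mathbb E[\mathbb E_\pi W]\ge(c_1-C_1\kappa)\,\mathbb E(v_1^2+v_2^2).$$
Take $\gamma=\min\{1,\ 1/(8eC_0),\ c_1/C_1\}$. □

### A.2 Proof of Proposition 1

*Proof.* By integration by parts, the gradient of the bracket in (2) has mean zero under $\pi_t$. Thus $z_t=-\eta\sum_{r\le t}r\,\mathbb E_{\pi_t}\nabla\mathcal M_r$. Differentiating (1) gives the stated weights, and the two weights in each pair sum to $2/b$.

Under $\pi_0=\mathcal N(0,(\eta/\beta)I)$, the numbers $\langle g_{r,j},z\rangle$ are jointly Gaussian, with covariance $\eta/\beta$ times the Gram matrix. The density ratio $\pi_t/\pi_0$ depends on $z$ only through these numbers. By induction each $y_r$ is a known combination of earlier gradients, so the offsets $\ell_{r,j}(0)$ are also determined by the losses and the Gram matrix. □

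### A.3 Proof of Theorem 1

*Proof.* Put $s^2=\eta/\beta$. The conditions on $\eta$ say that
$$2Ls^2\le1/\beta,\qquad s^2K^2\le\tau^2.\tag{7}$$
By Proposition 1 and induction, the iterates are bounded by a deterministic constant. Moreover, $f_\xi-f$ is $K$-Lipschitz. We may assume $\operatorname{Var}f_\xi(u)<\infty$, and then all expectations below are finite. Write $\bar\ell_t(z)=f(y_t)+\langle\nabla f(y_t),z-y_t\rangle$.

*Step 1: the fitted model dominates the true linearization.* Fix $t$ and a pair $p$. Condition on the earlier rounds and on the other pairs of round $t$. Let $\rho$ be the density (2) with $\mathcal M_{t,p}$ replaced by $\bar\ell_t$. It does not depend on the pair, and it is as in (F2).

Let $Z_1,Z_2$ be the functions $(\ell_{t,j}-\bar\ell_t)/\tau$ for the two members $j$ of the pair. They are i.i.d. and centered, and their variances under $\rho$ are at most $s^2K^2/\tau^2\le1$. In the notation of Lemma 2,
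$$\mathcal M_{t,p}=\bar\ell_t+\tau W,\qquad\pi_t\propto\rho\,e^{-\kappa W},\qquad\kappa=\frac{2\beta t\tau}b=\frac{\gamma t}T\le\gamma .$$
Apply the lemma and average over $p$. Since $\bar\ell_t$ is affine,
$$\mathbb E\,\bar\ell_t(z_t)\le\mathbb E\,[\mathbb E_{\pi_t}\mathcal M_t].\tag{8}$$

*Step 2: momentum.* We have $\theta_t=t/A_t$ and $x_t-y_t=\theta_t(z_t-z_{t-1})$. Smoothness, convexity and $t^2\le2A_t$ give
$$A_tf(x_t)\le A_{t-1}f(x_{t-1})+t\,\bar\ell_t(z_t)+L\|z_t-z_{t-1}\|^2 .$$
By Lemma 1 and (7), the last term is at most $\mathrm{KL}(\pi_t\|\pi_{t-1})/\beta$.

Let $\mathcal Z_t=\mathbb E_{\pi_0}\exp(-\beta\sum_{r\le t}r\mathcal M_r)$. Directly from (2),
$$t\,\mathbb E_{\pi_t}\mathcal M_t+\frac1\beta\mathrm{KL}(\pi_t\|\pi_{t-1})=-\frac1\beta\log\frac{\mathcal Z_t}{\mathcal Z_{t-1}}.$$
Take expectations, use (8), and sum over $t$. By (F3), for every fixed Gaussian $Q$,

$$A_T\,\mathbb Ef(x_T)\le-\frac1\beta\mathbb E\log\mathcal Z_T\le\sum_{t=1}^Tt\,\mathbb E[\mathbb E_Q\mathcal M_t]+\frac1\beta\mathrm{KL}(Q\|\pi_0).\tag{9}$$

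*Step 3: the comparator.* Let $Q=\mathcal N(u,S)$. Convexity gives $\ell_{t,j}(u+v)\le f_{\xi_{t,j}}(u)+\langle g_{t,j},v\rangle$. The pair model is increasing in both arguments, and
$$\tau\log\frac{e^{a/\tau}+e^{a'/\tau}}2\le\frac{a+a'}2+\frac{(a-a')^2}{8\tau}.$$
Average over $v\sim\mathcal N(0,S)$, which removes the cross term in the square, and then over the data. This gives
$$\sum_{t=1}^Tt\,\mathbb E[\mathbb E_Q\mathcal M_t]\le A_T\Big(f(u)+\frac{\operatorname{Var}f_\xi(u)+\operatorname{tr}(S\bar\Sigma)}{4\tau}\Big).$$

Choose the deterministic matrix $S=s^2(I+H)^{-1}$, where $H=\eta A_T\bar\Sigma/(2\tau)$. Then
$$\frac{A_T\operatorname{tr}(S\bar\Sigma)}{4\tau}=\frac{\operatorname{tr}\big(H(I+H)^{-1}\big)}{2\beta},$$
$$\frac{\mathrm{KL}(Q\|\pi_0)}\beta=\frac{\|u\|^2}{2\eta}+\frac{\operatorname{tr}\big((I+H)^{-1}\big)-d+\log\det(I+H)}{2\beta}.$$
The two traces sum to $d$, so (9) becomes
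$$\mathbb Ef(x_T)-f(u)\le\frac{\|u\|^2}{2\eta A_T}+\frac{\operatorname{Var}f_\xi(u)}{4\tau}+\frac{\log\det(I+H)}{2\beta A_T}.$$
Substituting $\beta$ and using $T^2/2\le A_T\le T^2$ proves (3). □

## B PROOFS FOR THE MINIMAX RATE

### B.1 The upper bound in Theorem 2

*Proof.* Set
$$D=\sum_k\log\Big(1+\frac{R^2\lambda_k}V\Big),\qquad\epsilon=\sqrt{\frac{VD}N},\qquad\tau=\frac V\epsilon,\qquad\eta=\min\Big\{\frac1{2L},\frac{\gamma R^2}{2\epsilon T^2}\Big\}.$$
Since $V\ge K^2R^2/N$, this step size is admissible in Theorem 1. Also $\eta T^2/\tau\le R^2/V$ and $\bar\Sigma\preceq\Sigma$, so the log-determinant in (3) is at most $D$. Taking $u=x^\star$ gives

$$\mathbb Ef(x_T)-f(x^\star)\le\frac{2LR^2}{T^2}+\frac5\gamma\sqrt{\frac{VD}N}.\tag{10}$$

For $0\le a\le R^2\lambda_1$ we have $V\log(1+a/V)\le\min\{a,V\}\log(e+R^2\lambda_1/V)$. Applying this to each term of $VD$ gives the second entry of the upper bound. The origin has error at most $LR^2/2$. □

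### B.2 The lower bound in Theorem 2

*Proof.* The class contains all noiseless instances, on which a round is one exact value-and-gradient query. In sufficiently high dimension, any method making $T$ such queries has worst-case error at least $cLR^2/T^2$ (Nemirovski & Yudin, 1983; see Woodworth & Srebro, 2016, for randomized methods). It remains to prove the bound $c\min\{LR^2,\Psi\}$.

*A common reduction.* Fix a nonzero $q\in\mathbb R_+^d$ and let $\mu=\|q\|/R$. For $\omega\in\{\pm1\}^d$, consider examples $\xi=(a,r)$ with
$$f_\xi(x)=\frac\mu2\|x\|^2-\langle a,x\rangle+r,\qquad\mathbb Ea_k=\omega_kq_k .$$
Then $x^\star_k=\omega_kq_k/\mu$, $\|x^\star\|=R$, and $f(x)-f(x^\star)=\frac\mu2\|x-x^\star\|^2$.

Suppose that flipping any one sign changes the law of the $N$ examples by at most $1/2$ in total variation. For uniformly random $\omega$, each $\widehat x_k$ then fails to have sign $\omega_k$ with probability at least $1/4$. The average error is therefore at least $\|q\|^2/(8\mu)=R\|q\|/8$.

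If $\mu>L$, multiply all losses by $L/\mu$, which preserves Assumptions 2–4. In either case the error is at least
$$\tfrac18\min\{LR^2,\ R\|q\|\}.\tag{11}$$

*Directions hidden by the loss variance.* If $\nu>0$, let
$$h_k^2=\tfrac14\min\{\lambda_k,\nu^2/R^2\},\qquad\delta=1/\lceil4\sqrt N\rceil,\qquad r=0.$$
Take independent $a_k\in\{\pm h_k\}$ with $\Pr(a_k=\omega_kh_k)=(1+\delta)/2$, so that $q=\delta h$. The assumptions hold because
$$\|a-\mathbb Ea\|\le2\|h\|\le K,\qquad\operatorname{Cov}(a)\preceq\operatorname{diag}(\lambda_k),\qquad\operatorname{Var}f_\xi(x^\star)\le R^2\max_kh_k^2\le\nu^2 .$$
Flipping one sign gives Kullback–Leibler divergence at most $N\delta\log\frac{1+\delta}{1-\delta}\le3N\delta^2$. By Pinsker's inequality the total variation is below $1/2$. Finally,
$$R^2\|q\|^2\ge\frac1{100N}\sum_{k\le d}\min\{R^2\lambda_k,\nu^2\}.\tag{12}$$

*Directions that are never sampled.* Let $h_k^2=\frac18\min\{N\lambda_k,K^2\}$ for $k\le d$, and $h_k=0$ for $k>d$. Cover $\{1,\dots,d\}$ by consecutive blocks of $2N$ indices. An example activates one uniformly random index in each block, independently across blocks. Set $a_k=\omega_kh_k$ if $k$ is active and $a_k=0$ otherwise, so that $q=h/(2N)$.

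Since $h$ is nonincreasing, the active $h_k^2$ in any block after the first is at most the average over the preceding block. Hence
$$\|a\|^2\le h_1^2+\frac{\|h\|^2}{2N}\le\frac{K^2}4,\qquad\operatorname{Cov}(a)\preceq\operatorname{diag}\Big(\frac{h_k^2}{2N}\Big)\preceq\operatorname{diag}(\lambda_k).$$
Take
$$r=\langle a,x^\star\rangle=\frac1\mu\sum_{k\text{ active}}h_kq_k .$$
Then $f_\xi(x^\star)$ is the known constant $\mu R^2/2$, and $r$ does not depend on $\omega$. So flipping $\omega_k$ changes the data only if some example activates $k$. This has probability at most $1/2$. Here
$$R^2\|q\|^2=\frac1{32N}\sum_{k\le d}\min\{R^2\lambda_k,K^2R^2/N\}.\tag{13}$$

For nonnegative numbers, $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$. Thus, for large $d$, one of (12) and (13) is at least $c\Psi^2$, and (11) finishes the proof. Both distributions have finite support and rational probabilities, so both are finite sums. □

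### B.3 Proofs of Corollaries 1–3

*Proof of Corollary 1.* Let $v=V/(K^2R^2)\le2$. Then $\sum_k\min\{k^{-\alpha},v\}\asymp v^{1-1/\alpha}$. Also,
$$v\sum_k\log(1+k^{-\alpha}/v)\le v^{1-1/\alpha}\int_0^\infty\log(1+x^{-\alpha})\,dx,$$
and the integral is finite. So $\Psi$ and the last term of (10) both have order $KR\,v^{(1-1/\alpha)/2}/\sqrt N$. Substitute $v=\nu^2/(K^2R^2)+1/N$. □

*Proof of Corollary 2.* Take $\lambda_k=K^2/d$ for $k\le d$, and zero afterwards. Then $\Psi\asymp\Psi_d$ and $R^2\lambda_1/V\le N/d$. The statistical instances of Appendix B.2 lie in $\mathbb R^d$, which gives the lower bound.

For the upper bound, Assumption 2 gives $\operatorname{tr}\bar\Sigma\le K^2$. Concavity of the logarithm then gives $\log\det(I+R^2\bar\Sigma/V)\le D$. This is all that Appendix B.1 needed from Assumption 4. □

*Proof of Corollary 3.* Take $\eta=4/(\mu T^2)$ and $\tau=8K^2/(\gamma\mu N)$. These are admissible in Theorem 1, and $\eta T^2/\tau\le N/K^2$. For a run centered at $x$, the first term of (3) is
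$$\frac\mu4\|x-x^\star\|^2\le\frac12\big(f(x)-f(x^\star)\big),$$
and the second term vanishes. Summing the resulting geometric recursion gives the claim. □

## C PROOFS FOR RESTRICTED INFORMATION

### C.1 Proof of Proposition 2

*Proof.* Use the first distribution of Appendix B.2 with $h_k^2=\lambda_k/4$ and $r=\langle a,x^\star\rangle$. Now $f_\xi(x^\star)$ is constant. The gradients $\mu x-a$ do not involve $r$, so the total variation bound for the vectors $a$ still applies to everything the method sees. Hence (11) holds with $\|q\|\ge\sigma/(10\sqrt N)$. □

### C.2 Proof of Theorem 3

*Proof.* We first use Gaussian noise and truncate it in the last step.

*Step 1: the instance.* Let $m=d/24\ge T^4$, and let $\alpha_k=1+k^2$ for $k=0,\dots,T$. Put $m_k=\lceil m/\alpha_k^2\rceil+3T+3$. Then
$$\sum_k\alpha_km_k\le3m+21T^4\le d .$$
Increase $m_0$ until $\sum_km_k=d$. Let $\Sigma$ be diagonal, with eigenvalue $\alpha_kK^2/(16d)$ of multiplicity $m_k$. Thus
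$$\operatorname{tr}\Sigma\le K^2/8,\qquad\|\Sigma\|\le T^2K^2/(8d).\tag{14}$$

Let $\mu=K/(R\sqrt N)$, draw $x^\star\sim\mathcal N(0,R^2\Sigma/K^2)$, and define
$$f_\zeta(x)=\frac\mu2\|x-x^\star\|^2+\langle\zeta,x-x^\star\rangle,\qquad\zeta\sim\mathcal N(0,\Sigma).$$
The method is run on $x\mapsto f_\zeta(U^\top x)$, where $U$ is an independent Haar orthogonal matrix. We write its queries $y_t$, weighted gradients $h_t$ and output $\widehat x$ in unrotated coordinates. The method itself sees $Uy_t$ and $Uh_t$.

*Step 2: what one round returns.* Draw in advance, independently,
$$\bar\zeta_t\sim\mathcal N(0,\Sigma/b),\qquad n_t'\sim\mathcal N(0,\Sigma),\qquad\varepsilon_t\sim\mathcal N(0,I_b),$$
and put $n_t=\mu x^\star+\bar\zeta_t$. We simulate round $t$ from these variables.

Let $e=y_t-x^\star$. The losses have the law of $\frac\mu2\|e\|^2+\sqrt{e^\top\Sigma e}\,\varepsilon_{t,j}$. Let $\Pi=I-\Sigma ee^\top/(e^\top\Sigma e)$, with $\Pi=I$ if $e=0$. A Gaussian $\zeta$ is the sum of $\Pi\zeta$, which is independent of its loss, and a multiple of $\Sigma e$ determined by its loss.

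Condition on the losses and the chosen weights $w$. The weighted noise is then a known multiple of $\Sigma e$ plus $\Pi\zeta'$, where $\zeta'\sim\mathcal N(0,\|w\|^2\Sigma)$. Since $w_+:=\sum_jw_j$ satisfies $w_+^2\le b\|w\|^2$, we may take
$$\zeta'=-w_+\bar\zeta_t+\sqrt{\|w\|^2-w_+^2/b}\;n_t' .$$
The noiseless part of the weighted gradient is $w_+\mu e$, and $w_+\mu e-w_+\bar\zeta_t=w_+(\mu y_t-n_t)$. Thus the simulation has the correct law and satisfies
$$h_t\in\operatorname{span}\{y_t,\ n_t,\ n_t',\ \Sigma y_t,\ \Sigma x^\star\}.\tag{15}$$

*Step 3: new query directions are random.* Condition on $x^\star$, the variables drawn in Step 2, and the method's random seed. Treat the output as a last query $y_{T+1}$. We construct standard Gaussian vectors $u_1,\dots,u_{T+1}$, independent of each other and of the conditioned variables, such that
$$y_{t+1}\in E_t+\operatorname{span}\{u_{t+1}\},\qquad E_t:=\operatorname{span}\{u_r,h_r:r\le t\}.\tag{16}$$

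We argue by induction. The hypothesis is that, given also $u_r,h_r,Uu_r,Uh_r$ for $r\le t$, the matrix $U$ is uniform among orthogonal maps with those values on $E_t$.

This information determines the method's next query. Write that query as a vector of $UE_t$ plus a multiple of a unit vector $v\perp UE_t$. Then $U^\top v$ is uniform on the unit sphere of $E_t^\perp$. Using extra independent randomness, we can realize it as the normalized projection onto $E_t^\perp$ of a fresh standard Gaussian $u_{t+1}$. This gives (16).

Revealing $u_{t+1}$ fixes $U$ on one more direction and leaves it uniform on the complement. The losses, the weights and $h_{t+1}$ are now determined. Revealing $Uh_{t+1}$ fixes at most one further direction, which completes the induction.

Let $\mathcal V$ be the set of $3T+1$ vectors $u_t,n_t,n_t'$. Combining (15) and (16),
$$\widehat x\in\operatorname{span}\{\Sigma^iv:v\in\mathcal V,\ i\ge0\}+\operatorname{span}\{\Sigma x^\star,\dots,\Sigma^Tx^\star\}.\tag{17}$$

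*Step 4: this space is far from $x^\star$.* Let $P_k$ project onto the vectors of the $k$th eigenspace that are orthogonal to $\mathcal V$. Its rank is at least $m/\alpha_k^2+2$. By (17), there is a polynomial $p$ of degree at most $T$, with $p(0)=1$, such that
$$\|\widehat x-x^\star\|^2\ge\sum_{k=0}^Tp(\alpha_k)^2\|P_kx^\star\|^2 .$$

Lagrange interpolation gives $1=\sum_kc_kp(\alpha_k)$, where $c_k=\prod_{j\ne k}\alpha_j/(\alpha_j-\alpha_k)$. We have
$$\prod_{j=0}^T\alpha_j\le\frac{\sinh\pi}\pi(T!)^2\le4(T!)^2 .$$
The product $\prod_{j\ne k}|j^2-k^2|$ equals $(T!)^2$ for $k=0$. For $k\ge1$ it equals $(T-k)!\,(T+k)!/2$, which is at least $(T!)^2/2$. Hence $|c_k|\le8/\alpha_k$, and Cauchy–Schwarz gives
$$\|\widehat x-x^\star\|^{-2}\le\sum_{k=0}^T\frac{64}{\alpha_k^2}\,\|P_kx^\star\|^{-2}.\tag{18}$$

The prior covariance of $\mu x^\star$ is $\Sigma/N$, and so is the covariance of the average of the $\bar\zeta_t$. Given $\mathcal V$, the vector $x^\star$ is therefore Gaussian, with mean in $\operatorname{span}\{n_t\}$ and covariance $R^2\Sigma/(2K^2)$. So $P_kx^\star$ is centered and isotropic on the range of $P_k$, with coordinate variance $\alpha_kR^2/(32d)$. Since $\mathbb E[1/\chi^2_r]=1/(r-2)$,
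$$\mathbb E\|P_kx^\star\|^{-2}\le\frac{32d}{\alpha_kR^2}\cdot\frac{\alpha_k^2}m=\frac{768\,\alpha_k}{R^2}.$$
As $\sum_k1/\alpha_k\le3$, the right side of (18) has mean at most $C/R^2$. By Markov's inequality, $\|\widehat x-x^\star\|^2\ge cR^2$ with probability at least $1/2$.

*Step 5: enforcing the assumptions.* By (14), $\Pr(\|x^\star\|>R)\le1/8$. Gaussian concentration and (14) give $\Pr(\|\zeta\|>K)\le e^{-d/T^2}$.

Replace the noise by its law conditioned on $\|\zeta\|\le K$. This law is symmetric, so $f$ is unchanged, and Assumption 2 now holds. The two experiments can be coupled to agree except with probability $Ne^{-d/T^2}\le e^{-24}$.

With probability at least $1/3$, we therefore have both $\|x^\star\|\le R$ and $f(\widehat x)-f(x^\star)\ge c\mu R^2$. Some fixed pair $(U,x^\star)$ with $\|x^\star\|\le R$ thus gives error at least $c'\mu R^2=c'KR/\sqrt N$. If $\mu>L$, multiply the losses by $L/\mu$ throughout, which gives error at least $c'LR^2$. □
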